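# Affine Mixed Complementarity Problems Solvable for Every Mixed Term: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mohapatra, Sahu, and Pany proved existence theorems for complementarity problems that contain a monotone, positively homogeneous bifunction $\Phi$. We determine how far such theorems can be improved for an affine map $F(x)=Tx+q$, if the conclusion is to hold for every $\Phi$ in their class. Let $T$ be bounded, let $K$ be a closed convex cone in a Banach space, and assume that $K$ is not a subspace and that $q\notin K^*$. We prove that the problem is solvable for every such $\Phi$ if and only if three conditions hold: the bounded subsets of $K$ are relatively weakly compact, $T$ is Brézis pseudomonotone on $K$, and the set $\{x\in K:\langle x,q\rangle<0,\ \langle x,F(x)\rangle<0\}$ contains no path to infinity. An example in $\mathbb R^3$ shows that the last condition is strictly weaker than boundedness of this set.

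**Keywords:** complementarity problem; copositive mapping; Brézis pseudomonotonicity; monotone bifunction; coercivity; converse theorem

**MSC:** 90C33; 47J20; 47H05

## 1. Introduction

The existence theory of complementarity problems goes back to Lemke [1], whose algorithm either finds a solution or escapes along a ray. In 1971, Eaves [2] obtained a nonlinear version of this alternative by means of connected sets of solutions. Related ideas underlie the exceptional families of Isac, Bulavski, and Kalashnikov [3]; see also [4]. In Hilbert spaces, Gowda and Seidman [5] solved copositive linear problems under weak lower semicontinuity and compactness assumptions.

Sahu et al. [6] combined copositivity with pseudomonotonicity in the sense of Brézis. In 2024, Mohapatra, Sahu, and Pany [7] added a mixed term $\Phi$. Their Theorem 4 imposes three conditions on the remaining data, namely reflexivity, Brézis pseudomonotonicity, and strong copositivity. It then gives a solution for every $\Phi$ in a class that we call admissible. Their Theorem 6 allows copositive maps, at the price of a recession hypothesis that must be checked for each $\Phi$ separately.

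Some converse theorems are known. Gowda and Seidman [5] showed that, in finite dimensions, all feasible copositive-plus problems are solvable only on polyhedral cones. Daniilidis and Hadjisavvas [8] showed that, under generalized monotonicity, coercivity is necessary for a nonempty bounded solution set. The result closest to ours is due to Ernst and Théra [9]: a bounded linear operator on a Hilbert space gives solvable variational inequalities on all nonempty bounded closed convex sets exactly when it is Brézis pseudomonotone. There the constraint set varies and is bounded, so neither coercivity nor weak compactness is at issue.

Here the cone $K$ and the map $F(x)=Tx+q$ are fixed, and only $\Phi$ varies. Assuming that $K$ is not a subspace and that $0$ is not already a solution, we characterize solvability for every admissible $\Phi$ in an arbitrary Banach space (Theorem 2). Brézis pseudomonotonicity cannot be weakened at all. Reflexivity can be weakened only to its counterpart on the cone. Strong copositivity can be weakened exactly to a topological condition, the absence of a path to infinity in one explicit set.

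The sufficiency proof belongs to the continuation tradition of [1–4]. Most of the work lies in the converse, because admissible bifunctions are a restrictive class of perturbations. They are monotone, homogeneous, and finite on all of $K\times K$, and they do not enter the equation $\langle x,F(x)\rangle=0$. The main construction discretizes a path into an infinite matrix game in which the first strategy used is always beaten by its successor. It then realizes this game by a bifunction.

Section 2 contains definitions and tools. Section 3 proves existence, and Section 4 proves the converse and gives examples. Section 5 discusses the scope of the results.

## 2. Preliminaries

Let $X$ be a real Banach space with closed unit ball $B_X$. Let $K\subset X$ be a closed convex cone, let $K^*=\{g\in X^*:g\ge0\text{ on }K\}$, and let $L=K\cap(-K)$. Let $T:X\to X^*$ be bounded and linear, let $q\in X^*$, and put $F(x)=Tx+q$.

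**Definition 1** ([7]). A bifunction $\Phi:K\times K\to\mathbb R$ is called *admissible* if:

- $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$;
- $\Phi(x,\cdot)$ is convex and lower semicontinuous;
- $\Phi(\cdot,y)$ is positively homogeneous, and continuous on the convex hull of each finite subset of $K$.

The mixed complementarity problem is to find $x\in K$ with

$$\langle x,F(x)\rangle=0,\qquad \langle y,F(x)\rangle+\Phi(x,y)\ge0\quad\text{for all }y\in K.\tag{1}$$

We call $(K,F)$ *universally solvable* if (1) has a solution for every admissible $\Phi$.

We call $\Phi$ *alternating* if $\Phi(x,y)=-\Phi(y,x)$ and each $\Phi(x,\cdot)$ is finite, sublinear, and lower semicontinuous on $K$. Alternating bifunctions are admissible, since a finite convex function on a polytope is upper semicontinuous [10, Theorem 10.2].

**Definition 2.** The operator $T$ is *B-pseudomonotone on $K$* if $x_n\rightharpoonup x$ in $K$ and $\limsup\langle x_n-x,Tx_n\rangle\le0$ imply $\langle x-z,Tx\rangle\le\liminf\langle x_n-z,Tx_n\rangle$ for all $z\in K$.

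We write

$$Q(x,y)=\tfrac12\big(\langle y,Tx\rangle+\langle x,Ty\rangle\big),\qquad Q(x)=Q(x,x),\qquad e=-q.$$

Since $T$ is weakly continuous, passing to subsequences shows that Definition 2 is equivalent to weak sequential lower semicontinuity of $x\mapsto Q(x)$ on $K$. Adding a bounded skew bilinear form permutes the admissible bifunctions. In studying universal solvability, we may therefore replace (1) by

$$Q(x)=e(x),\qquad Q(x,y)-e(y)+\Phi(x,y)\ge0\quad\text{for all }y\in K.\tag{2}$$

**Lemma 1** ([7, Theorem 1 and Lemma 4]). *Let $\Phi$ be admissible on a closed convex cone $K$, and let $x\in K$ and $f\in X^*$. The following are equivalent:*

*(a) $f(x)=0$ and $f(y)+\Phi(x,y)\ge0$ for all $y\in K$;*

*(b) $f(y-x)+\Phi(x,y)\ge0$ for all $y\in K$;*

*(c) $f(y-x)\ge\Phi(y,x)$ for all $y\in K$.*

We also use the following standard results.

**Proposition 1** ([11, Section 2.8], [12, Section 1.5]). *Relative weak compactness in a Banach space is equivalent to its sequential version. Every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from the set. A bounded sequence that is bounded away from $0$ has a basic subsequence if it is weakly null, or if it has no weakly convergent subsequence.*

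The coordinate functionals of such a basic sequence are uniformly bounded. We extend them to $X$ with the same norms.

**Proposition 2** ([13], [14, Lemma 2.12]). *Let $\Phi$ be admissible on a closed convex cone $D$ in a Euclidean space $E$ with inner product $(\cdot|\cdot)$. For each $f\in E^*$ there is a unique $x=\mathcal R(f)\in D$ with $(x|y-x)-f(y-x)+\Phi(x,y)\ge0$ for all $y\in D$. The map $\mathcal R$ is nonexpansive.*

**Proposition 3** ([15]). *Let $E$ be finite dimensional and $G:E\times[a,b]\to E$ continuous. Suppose that $\{(x,\lambda):x=G(x,\lambda)\}$ is bounded and that $I-G(\cdot,b)$ has nonzero degree on large balls. Then this set contains a continuum meeting both $\lambda=a$ and $\lambda=b$.*

**Proposition 4** ([13]; [7, Lemma 2]). *Let $\varphi(b,a)$ be convex and lower semicontinuous in $b$ on a compact convex set, and concave in $a$ on a convex set. If $\min_b\varphi(b,a)\le0$ for all $a$, then some $b$ satisfies $\varphi(b,a)\le0$ for all $a$.*

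If $q\in K^*$, then $0$ solves (1). **From now on, unless otherwise stated, $K$ is not a subspace and $q\notin K^*$.** Put

$$P=\{x\in K:e(x)>0\},\qquad K'=\{x\in K:e(x)\ge0\},\qquad W=\{x\in P:Q(x)<e(x)\}.$$

Then $K'$ is the closure of $P$, and $K\subset K'-K'$. For each $x\in K\setminus L$, separating $-x$ from $K$ gives $g\in K^*$ with $g(x)>0$. In particular, $K\setminus L$ is dense in $K$. We fix $k\in K\setminus L$ with $e(k)=1$.

A *path to infinity* is a norm continuous map $x:[0,\infty)\to X$ with $\|x(\tau)\|\to\infty$. Our three conditions are:

- **(A)** $K\cap B_X$ is weakly compact.
- **(B)** $T$ is B-pseudomonotone on $K$.
- **(C)** $W$ contains no path to infinity.

## 3. Existence for Affine Mixed Complementarity Problems in Banach Spaces

**Lemma 2.** *Condition (C) and universal solvability each imply*

$$Q(x)>0\quad\text{for all }x\in P.\tag{3}$$

**Proof.** Suppose $u\in P$ and $Q(u)\le0$. Then $\{\tau u:\tau\ge1\}\subset W$, so (C) fails.

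If $Q(u)=0$, choose $g\in X^*$ with $g(u)=1$. If $Q(u)<0$, perturb $u$ so that $u\notin L$, and choose $g\in K^*$ with $g(u)=1$. Put $\Phi(x,y)=g(x)Q(u,y)-g(y)Q(u,x)$. For $y=u$, the left side of the inequality in (2) equals $g(x)Q(u)-e(u)<0$. Thus (2) has no solution. □

Note that (3) gives $Q\ge0$ on $K'$, and hence on $L$.

**Lemma 3.** *Assume (A), (B), and (3). Then at least one of the following holds:*

*(I) There are $g\in K^*$ and $\alpha>0$ with $Q(x)+g(x)^2\ge\alpha\|x\|^2$ on $K'$.*

*(II) There is a nonzero $w\in L$ with $e(w)=0$ and $Q(x,w)=0$ for all $x\in K$.*

*(III) There are unit vectors $w_n\in K$ with $w_n\rightharpoonup0$ and $Q(w_n)\to0$.*

*Moreover, (II) holds whenever $Q(w)\le0$ for some nonzero $w\in L$. In cases (II) and (III), condition (C) fails.*

**Proof.** Let $0\ne w\in L$ and $Q(w)\le0$. Applying (3) to $\pm w$ gives $e(w)=0$, and then $Q(w)=0$. For $x\in K'$ and all real $s$, we have $0\le Q(x+sw)=Q(x)+2sQ(x,w)$. Hence $Q(\cdot,w)$ vanishes on $K'$ and therefore on $K$. This is (II).

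Let $Z$ be the set of $w$ such that $(w,0)$ lies in the weak closure of $\{(x,Q(x)):x\in K',\ \|x\|=1\}$. It is a weakly compact subset of $K'$.

Suppose $w\in Z\cap L$. Proposition 1 gives unit vectors $w_n\in K'$ with $w_n\rightharpoonup w$ and $Q(w_n)\to0$. If $w=0$, we have (III). Otherwise (B) gives $Q(w)\le0$, and we have (II).

Suppose $Z\cap L=\emptyset$. Finitely many sets $\{g_i>0\}$ with $g_i\in K^*$ cover $Z$. Put $g=\sum g_i$. If $Q(x_n)+g(x_n)^2\to0$ for unit vectors $x_n\in K'$, a weak cluster point would lie in $Z\cap\ker g=\emptyset$. This proves (I).

For the last assertion, fix $\delta>0$ with $\delta Q(k)<1$. In case (II), the line $\delta k+\mathbb Rw$ lies in $W$. In case (III), pass to a basic subsequence for which $Q(w_n)$, $Q(w_n,w_{n+1})$, $Q(k,w_n)$, and $e(w_n)$ have absolute value at most $4^{-n}$. Along the polygon through the points $\delta k+nw_n$, we have $e\to\delta$ and $Q\to\delta^2Q(k)<\delta$. The norm tends to infinity because the coordinate functionals are uniformly bounded. A tail of this polygon violates (C). □

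**Theorem 1.** *Under the standing assumptions, (A), (B), and (C) imply that $(K,F)$ is universally solvable.*

**Proof.** By Lemmas 2 and 3, (3) and (I) hold. Suppose that (2) has no solution for some admissible $\Phi$. Put $F_\lambda(x)=Q(x,\cdot)-e+\lambda g(x)g$. We construct a path to infinity in $W$ in three steps.

*(a) Finite-dimensional continua.* Let $E\ni k$ be a finite-dimensional subspace with an inner product. Let $\mathcal R$ be the map of Proposition 2 for $K'\cap E$. By Lemma 1, the fixed points of $x\mapsto\mathcal R\big((x|\cdot)-F_\lambda(x)|_E\big)$ solve the mixed problem for $F_\lambda$ on $K'\cap E$. Testing with $y=k$ shows that they are nonzero. For $0<\lambda\le1$ they satisfy

$$e(x)=Q(x)+\lambda g(x)^2\ge\lambda\alpha\|x\|^2>0,\qquad \alpha\|x\|^2\le e(x)+g(x)^2.\tag{4}$$

Thus $K'\cap E$ is a neighborhood of $x$ in $K\cap E$. By convexity in $y$, the point $x$ solves the problem on $K\cap E$. Also, $x\in W$ whenever $g(x)>0$.

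The linear homotopy from $F_1$ to $x\mapsto(x|\cdot)-e$ has a bounded set of solutions on $K'\cap E$, by (I). At its end the fixed point map is constant, so the degree is $1$. For each pair $\iota=(E,N)$ with integer $N\ge2$, Proposition 3 now gives a continuum of solutions with $\lambda\in[1/N,1]$. Let $\Gamma_\iota$ be its projection to $E$. It contains a solution $z_\iota$ for $\lambda=1/N$. It also contains a solution for $\lambda=1$, at which $g\le\|g\|\|e\|/\alpha$.

*(b) Limits.* Fix an ultrafilter containing the tails of the directed set of pairs $\iota$. The words "almost all" and limits in $\iota$ refer to this ultrafilter.

Suppose that $x_\iota\in\Gamma_\iota$ has parameter $\lambda_\iota$ and that $\lim g(x_\iota)<\infty$. By (4) and (A), $x_\iota\rightharpoonup x\in K'$. Put $\lambda=\lim\lambda_\iota$. By (A), (B), and Proposition 1, $Q$ is weakly lower semicontinuous on bounded subsets of $K$. So is each $\Phi(y,\cdot)$. For fixed $y\in K$ we can therefore pass to the limit in

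$$\langle y-x_\iota,F_{\lambda_\iota}(x_\iota)\rangle\ge\Phi(y,x_\iota).$$

By Lemma 1, $x$ solves the mixed problem for $F_\lambda$ on $K$. Our supposition forces $\lambda>0$. In particular, $\lim g(z_\iota)=\infty$.

*(c) The path.* Let $n>\|g\|\|e\|/\alpha$ be an integer. For almost all $\iota$, the component of $z_\iota$ in $\Gamma_\iota\cap\{g\ge n\}$ contains a point $x_{\iota,n}$ with $g(x_{\iota,n})=n$. Here we use that a component of a proper closed subset of a continuum meets the boundary of that subset. The set $W_n=W\cap\{g\ge n\}$ is relatively open in a convex set, so it is locally path connected. Hence $x_{\iota,n}$ and $z_\iota$ are joined by a path in $W_n$.

By (b), $x_{\iota,n}\rightharpoonup x_n$, where $g(x_n)=n$ and $e(x_n)=Q(x_n)+\lambda_nn^2$ with $\lambda_n>0$. Thus $x_n\in W_n$. Put $h=Q-e$ and $d=x_{\iota,n}-x_n$. For $0\le s\le1$,

$$h(x_n+sd)=(1-s^2)h(x_n)+s^2h(x_{\iota,n})+s(1-s)\big(2Q(x_n,d)-e(d)\big).$$

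For almost all $\iota$ we have $|2Q(x_n,d)-e(d)|<-h(x_n)$, and then $[x_n,x_{\iota,n}]\subset W_n$.

Choosing one $\iota$ that works for both $n$ and $n+1$, we join $x_n$ to $x_{n+1}$ inside $W_n$. The concatenation of these paths contradicts (C). □

## 4. Nonexistence for Affine Mixed Complementarity Problems in Banach Spaces

Our first tool turns a skew matrix into an alternating bifunction. Skew-symmetric saddle functions were used to represent monotone operators by Krauss [16], and the homogenization is of the kind used by Andersen and Ye [17].

Let $\Delta$ be the set of finitely supported probability vectors on $\mathbb N$. Given a bounded sequence $(u_i)$ and $a\in\ell^1$, write $\bar a=\sum a_iu_i$.

**Lemma 4.** *Let $g\in K^*$, and let $(u_i)$ be a bounded sequence in $K\cap\{g=1\}$. Let $(s_{ij})$ be a skew matrix with bounded entries, put $s(b,a)=\sum b_is_{ij}a_j$, and let $M\ge0$. There is an alternating $\Phi$ such that*

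$$\Phi(x,\bar b)\le\sup_{a\in\Delta}\big[g(x)s(b,a)-M\|x-g(x)\bar a\|\big]\qquad(x\in K,\ b\in\Delta).\tag{5}$$

**Proof.** For $x,y\in K$, define

$$\Theta(x,y)=\sup_{a\in\Delta}\inf_{b\in\Delta}\Big[g(x)g(y)s(b,a)+Mg(x)\|y-g(y)\bar b\|-Mg(y)\|x-g(x)\bar a\|\Big].$$

The bracket is bounded and Lipschitz on bounded sets of $(x,y)$, uniformly in $a$ and $b$. So $\Theta$ is finite and continuous. It is positively homogeneous in each variable.

Let $g(x)=g(y)=1$. The bracket is jointly convex in $(y,b)$, so $\Theta$ is convex in $y$. Its infimum over $b$ is jointly concave in $(x,a)$, so $\Theta$ is concave in $x$. By homogeneity and the density of $\{g>0\}$ in $K$, both properties hold on $K\times K$.

Hence $\Phi(x,y)=\frac12(\Theta(x,y)-\Theta(y,x))$ is alternating. Choosing $b$ in the infimum bounds $\Theta(x,\bar b)$ by the right side of (5). Choosing $b$ in the supremum and using skewness gives the same bound for $-\Theta(\bar b,x)$. □

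The next proof applies Lemma 4 to the skew matrix of Gossez [18].

**Lemma 5.** *Universal solvability implies (A).*

**Proof.** Suppose that $x_n\in K\cap B_X$ has no weakly convergent subsequence. Take $g\in K^*$ with $g(k)=1$. Let $u_n$ be $x_n+(\|e\|+1)k$, rescaled so that $g(u_n)=1$. Then $e(u_n)>0$, $R=\sup\|u_n\|<\infty$, and $(u_n)$ has no weakly convergent subsequence. We may assume that it is a basic sequence, with closed span $Y$.

The functionals $\pi_i(\sum c_ju_j)=g(\sum_{j\ge i}c_ju_j)$ on $Y$ have norms at most some $\kappa$, and they tend to $0$ pointwise. Apply Lemma 4 with

$$s_{ij}=\Lambda\operatorname{sign}(j-i),\qquad\Lambda=2\|T\|R^2,\qquad M=\|T\|R+6\kappa\Lambda.$$

Suppose that $x$ solves (2), and put $t=g(x)$. For $a\in\Delta$,

$$\sum_js_{ij}a_j\le\Lambda(2\pi_i(\bar a)-1),\qquad Q(x,u_i)\le t\Lambda/2+\|T\|R\,\|x-t\bar a\|.$$

Testing (2) with $u_i$ therefore gives

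$$0<e(u_i)\le2\Lambda\sup_{a\in\Delta}\big[t\pi_i(\bar a)-t/4-3\kappa\|x-t\bar a\|\big].$$

This is impossible if $t=0$. If $t>0$, choose $x'\in Y$ with $\|x-x'\|\le2\operatorname{dist}(x,Y)$. Then $\|x'-t\bar a\|\le3\|x-t\bar a\|$, so the bracket is at most $\pi_i(x')-t/4$. This is negative for large $i$, a contradiction. □

The following lemma is the main construction.

**Lemma 6.** *Assume (A) and (3). Let $g\in K^*$, and let $u:[0,\infty)\to P\cap\{g=1\}$ be bounded and continuous. Put*

$$\rho(\tau)=\frac{Q(u(\tau))}{e(u(\tau))},\qquad\sigma=\limsup_{\tau\to\infty}\rho(\tau).$$

*Suppose that either*

*(i) $\sigma=0$, or*

*(ii) $\sigma<\infty$ and $u(\tau)\rightharpoonup w$ as $\tau\to\infty$, where $Q(w)>\sigma e(w)$.*

*Then $(K,F)$ is not universally solvable.*

**Proof.** *(a) The matrix.* Put $\tilde\sigma(\tau)=\max\{\rho(\tau),\sigma\}+1/(1+\tau)$. The continuous function

$$e(u(\tau'))\rho(\tau)+e(u(\tau))\tilde\sigma(\tau')-2Q(u(\tau),u(\tau'))$$

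is positive when $\tau'=\tau$. By uniform continuity on compact sets, there are $\tau_1<\tau_2<\dots\to\infty$ such that it is positive at every $(\tau_i,\tau_{i+1})$. Write $u_i=u(\tau_i)$, $e_i=e(u_i)$, $\sigma_i=\tilde\sigma(\tau_i)$, and $G_{ij}=Q(u_i,u_j)$. Define

$$H_{ij}=\begin{cases}e_i\sigma_j,&i<j,\\ G_{ii},&i=j,\\ 2G_{ij}-e_j\sigma_i,&i>j.\end{cases}$$

Then $\sigma_i\to\sigma$, and

$$\frac{H_{ii}}{e_i}<\sigma_i,\qquad\frac{H_{i+1,i}}{e_{i+1}}<\frac{H_{ii}}{e_i}.\tag{6}$$

The matrix $s=H-G$ is skew, with entries bounded in absolute value by some $\Lambda>0$. Put $R=\sup\|u_i\|$ and $c=\|T\|R^2+\Lambda$. Let $\Phi$ be given by Lemma 4 with

$$M=1+\|T\|(R+c)+c\|e\|/e_1.$$

Suppose that $x$ solves (2).

*(b) Bounds.* Put $t=g(x)$ and $d_0=\inf_{a\in\Delta}\|x-t\bar a\|$. Testing with $u_1$ gives

$$e_1\le\|T\|R(tR+d_0)+t\Lambda-Md_0,$$

so $e_1+d_0\le ct$. Hence $t\ge e_1/c$, and $z=x/t$ has norm at most $R+c$. The functional $f=Q(z,\cdot)-e/t$ therefore satisfies

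$$f(z)=0,\qquad\|f\|\le M-1.\tag{7}$$

*(c) Weights.* By (2) and (5), for every $b\in\Delta$,

$$\sup_{a\in\Delta}\big[f(\bar b)+s(b,a)-M\|z-\bar a\|\big]\ge0.$$

Restrict $b$ to have support in $\{1,\dots,N\}$, and apply Proposition 4 to the bracket plus $1/N$. We obtain $a^N\in\Delta$ with

$$f(u_i)+\sum_js_{ij}a^N_j\ge M\|z-\bar a^N\|-1/N\qquad(i\le N).$$

Along a subsequence, $a^N\to a$ coordinatewise and $\bar a^N\rightharpoonup v$. Put $\mu=1-\sum a_j\ge0$ and $d=\|z-v\|$. Since $H_{ij}\to e_i\sigma$ as $j\to\infty$, we get

$$r_i:=f(u_i)-Q(u_i,v)+\sum_jH_{ij}a_j+\sigma\mu e_i\ge Md\quad\text{for all }i.\tag{8}$$

Let $C_n$ be the closed convex hull of $\{u_j:j\ge n\}$. By (A), $C_\infty=\bigcap C_n$ is nonempty. For every $n$, the vector $v-\sum_{j<n}a_ju_j$ lies in $(1-\sum_{j<n}a_j)C_n$. Letting $n\to\infty$ gives

$$v=\bar a+\mu w\quad\text{for some }w\in C_\infty.$$

In case (ii), this $w$ is the weak limit in the statement. In case (i), $w\in K'$. In both cases $Q(w)\ge\sigma e(w)$.

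*(d) Complementarity of the weights.* As $i\to\infty$,

$$\sum_jH_{ij}a_j=2Q(u_i,\bar a)-\sigma e(\bar a)+o(1).$$

Thus, up to $o(1)$, $r_i$ is a fixed continuous affine function of $u_i$. By (8), its value at $w\in C_\infty$ satisfies

$$r_\infty:=f(w)-Q(w,v)+2Q(w,\bar a)-\sigma e(\bar a)+\sigma\mu e(w)\ge Md.$$

Skewness of $H-G$ gives $\sum_{i,j}a_iH_{ij}a_j=Q(\bar a)$. Together with (7), this yields

$$Md\le\sum_ia_ir_i+\mu r_\infty=f(v)-\mu^2\big(Q(w)-\sigma e(w)\big)\le f(v-z)\le(M-1)d.$$

Hence $d=0$, and $r_i=0$ whenever $a_i>0$. Since $z=v$, (8) becomes

$$0\le\frac{r_i}{e_i}=\sum_j\frac{H_{ij}}{e_i}a_j+\sigma\mu-\frac1t.\tag{9}$$

*(e) The contradiction.* If $a\ne0$, let $m$ be the least index with $a_m>0$. Then $r_m=0$. Subtract row $m$ of (9) from row $m+1$. The terms with $j\ge m+2$ cancel, and (6) gives

$$0\le\frac{r_{m+1}}{e_{m+1}}=a_m\Big(\frac{H_{m+1,m}}{e_{m+1}}-\frac{H_{mm}}{e_m}\Big)+a_{m+1}\Big(\frac{H_{m+1,m+1}}{e_{m+1}}-\sigma_{m+1}\Big)<0.$$

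If $a=0$, then $\mu=1$ and $z=w$, and (9) gives $\sigma\ge1/t$. This excludes (i). It also excludes (ii), because $f(z)=0$ gives $Q(w)=e(w)/t\le\sigma e(w)$. □

It remains to treat cases (II) and (III), in which a path need not have a bounded normalization.

**Lemma 7.** *Assume (A), (B), and (3). If (II) or (III) holds, then $(K,F)$ is not universally solvable.*

**Proof.** *(a) A reduction.* It suffices to find $g\in K^*$ with $g(k)=1$, an alternating $\Phi_0$, vectors $w_n\in K$, and a bounded sequence $\varphi_n\in X^*$ such that:

- $\Phi_0(x,\cdot)=0$ whenever $g(x)=0$;
- $\varphi_m(w_n)\ge0$ and $\varphi_n(w_n)=1$ for all $m,n$;
- $g(w_n)$, $e(w_n)$, and $Q(k,w_n)$ tend to $0$;
- for some $\delta_n\to0$,

$$Q(x,w_n)+\Phi_0(x,w_n)\le\delta_n\|x\|\quad\text{for all }x\in K.\tag{10}$$

Indeed, pass to a subsequence on which the four null sequences are at most $4^{-n}$ in absolute value. Put

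$$p(x)=Q(k,x)+\sum_{m\ge1}2^{-m}\big(mg(x)-\varphi_m(x)\big)^+,$$

$$\Phi(x,y)=\Phi_0(x,y)+g(x)p(y)-g(y)p(x).$$

Since $p$ is continuous and sublinear, $\Phi$ is alternating. Suppose that $x$ solves (2). If $g(x)=0$, testing with $k$ gives $0\le Q(x,k)-1-p(x)\le-1$.

If $g(x)>0$, then $ng(x)-\varphi_n(x)\ge1$ for large $n$. For these $n$,

$$p(x+w_n)-p(x)\le3\cdot4^{-n}-2^{-n}.$$

Test with $x+w_n$, and use $\Phi_0(x,x+w_n)\le\Phi_0(x,w_n)$ and (10). We get $0\le O(4^{-n})-2^{-n}g(x)$, again a contradiction.

*(b) The cases with $\Phi_0=0$.* Take any $g\in K^*$ with $g(k)=1$. In case (II), use $w_n=w$ and $\varphi_n=\varphi$, where $\varphi(w)=1$. From now on, assume that (II) fails and (III) holds.

Suppose that there are unit vectors $w_n\in L$ with $Q(w_n)\to0$. By (A), (B), and Lemma 3, a subsequence is weakly null. We may take it to be basic, with coordinate functionals $\varphi_n$. We claim that $\sup_{x\in K\cap B_X}|Q(x,w_n)|\to0$, which gives (10).

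Otherwise, after passing to a subsequence and changing signs, there are $x_n\rightharpoonup x$ in $K\cap B_X$ with $Q(x_n,w_n)\le-\delta<0$. Applying (B) to $x_n+sw_n$ gives $Q(x)\le\|T\|-2s\delta$ for every $s>0$. This is absurd.

*(c) The remaining case.* Now $Q$ is an inner product on $L$ that defines an equivalent norm. The Riesz theorem gives a bounded projection $\pi$ of $X$ with kernel $L$ and $Q(\pi x,l)=0$ for $l\in L$. Note that $\pi K\subset K$.

For the sequence in (III), $Q(w_n)=Q(\pi w_n)+Q(w_n-\pi w_n)$. By (B), $\liminf Q(\pi w_n)\ge0$, so $w_n-\pi w_n\to0$. Replace $w_n$ by $\pi w_n/\|\pi w_n\|$. Then pass to a basic subsequence with $\sum_{m,n}|Q(w_m,w_n)|<\infty$, and let $Y$ be its closed span.

Let $\varphi_n$ be the coordinate functionals. Choose a bounded sequence $\chi_j\in X^*$ with $\sup_j|\chi_j(w)|=\|w\|$ on $Y$. Composing with $\pi$, we may assume that all these functionals vanish on $L$. Define a bounded operator $U:Y\to X^*$ and a continuous seminorm on $X$ by

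$$Uw=Q(\cdot,w)-\sum_{m,n}Q(w_m,w_n)\varphi_n(w)\varphi_m,\qquad |x|=\sup_j|\chi_j(x)|+\sup_{w\in Y\cap B_X}|(Uw)(x)|.$$

Each $Uw$ vanishes on $Y$ and on $L$. Moreover, $\|Uw_n-Q(\cdot,w_n)\|\to0$.

Let $f$ be one of the functionals $\chi_j$ or $Uw_n$, and let $r\in\mathbb N$. The weakly compact set $\{x\in K\cap B_X:|f(x)|\ge1/r\}$ misses $L$. So it is covered by finitely many sets $\{g'>0\}$ with $g'\in K^*$. Take a convergent positive combination of these countably many $g'$ and of one element of $K^*$ positive at $k$. After scaling, we obtain $g\in K^*$ with $g(k)=1$ and

$$x\in K,\ g(x)=0\ \Longrightarrow\ |x|=0.\tag{11}$$

In particular, $g(w_n)>0$. For $u,v\in X$, put

$$\beta(u,v)=\sup_{w\in Y}\big[(Uw)(u)-|v-w|^2\big],\qquad\psi(u,v)=\beta(v,u)-\beta(u,v).$$

Since $(Uw)(u)\le|u|\,|w|$, we have $-|v|^2\le\beta(u,v)\le|u||v|+|u|^2/4$. Also, $\beta$ is convex in $u$ and concave in $v$. Hence $\psi(u,\cdot)$ is convex and bounded on $|\cdot|$-bounded sets. It is therefore $|\cdot|$-continuous, and $\psi(u,v)\ge-c_u(1+|v|)$ for some constant $c_u$. Define

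$$\Phi_0(x,y)=g(x)g(y)\,\psi\big(x/g(x),\,y/g(y)\big)$$

when $g(x)g(y)>0$, and $\Phi_0(x,y)=0$ otherwise.

The function $\Phi_0(x,\cdot)$ is sublinear and continuous on $K\cap\{g>0\}$. By (11), it is unchanged when an element of $K\cap\ker g$ is added to its argument, so it is sublinear on $K$. It is bounded below by a negative multiple of $g(y)+|y|$, so by (11) it is also lower semicontinuous on $K\cap\ker g$, as a function on $K$. Thus $\Phi_0$ is alternating.

For $v\in Y$, we have $\beta(v,u)\le0$ and $\beta(u,v)\ge(Uv)(u)$. Hence $\Phi_0(x,w_n)\le-(Uw_n)(x)$ when $g(x)>0$. When $g(x)=0$, both sides vanish by (11). This proves (10), and (a) applies. □

**Theorem 2.** *Let $K$ be a closed convex cone in a Banach space $X$, and assume that $K$ is not a subspace. Let $T:X\to X^*$ be bounded and linear, let $q\notin K^*$, and put $F(x)=Tx+q$. Then (1) is solvable for every admissible $\Phi$ if and only if (A), (B), and (C) hold.*

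**Proof.** Sufficiency is Theorem 1. Assume universal solvability. Lemmas 2 and 5 give (3) and (A).

Suppose that (B) fails. Then there are $x_n\rightharpoonup x$ in $K$ with $Q(x_n-x)\to-c<0$. Take $g\in K^*$ with $g(k)=1$. Adding the same multiple of $k$ to $x$ and all $x_n$, we may assume that $e\ge1$ and $g\ge1$ at these points. Pass to a subsequence with $Q(x_n-x,x_{n+1}-x)\to0$. The polygon $x(\tau)$ through the $x_n$ satisfies

$$x(\tau)\rightharpoonup x,\qquad\limsup_{\tau\to\infty} Q(x(\tau))\le Q(x)-c/2.$$

Hence $u(\tau)=x(\tau)/g(x(\tau))$ satisfies hypothesis (ii) of Lemma 6, a contradiction. So (B) holds.

By Lemmas 3 and 7, (I) holds for some $g$ and $\alpha$. Suppose that $x(\tau)$ is a path to infinity in $W$. Along it, $\alpha\|x\|^2\le e(x)+g(x)^2$. Thus $g(x(\tau))\to\infty$, and $u(\tau)=x(\tau)/g(x(\tau))$ is bounded for large $\tau$. Moreover,

$$\frac{Q(u(\tau))}{e(u(\tau))}<\frac1{g(x(\tau))}\to0.$$

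A tail of $u$ satisfies hypothesis (i) of Lemma 6, a contradiction. So (C) holds. □

The first corollary is a converse to Theorem 4 of [7] for linear operators.

**Corollary 1.** *Let $K$ and $T$ be as in Theorem 2. Then (1) is solvable for every $q\in X^*$ and every admissible $\Phi$ if and only if (A) and (B) hold and $Q(x)\ge\alpha\|x\|^2$ on $K$ for some $\alpha>0$.*

**Proof.** Strong copositivity makes $W$ bounded, so Theorem 1 applies whenever $q\notin K^*$. Conversely, Theorem 2 gives (A) and (B). Varying $q$ in Lemma 2 gives $Q>0$ on $K\setminus\{0\}$. If $Q(w_n)\to0$ for unit vectors $w_n\in K$, then (A) and (B) give a weakly null subsequence. This contradicts Lemma 7. □

**Corollary 2.** *In Theorem 2, suppose in addition that $T$ is monotone on $K$, or that $X=\mathbb R^n$ and $K$ is semialgebraic. Then (C) can be replaced by boundedness of $W$.*

**Proof.** Let $W$ be unbounded. In the first case $W$ is convex. By uniform boundedness, there are $f\in X^*$ and $x_n\in W$ with $f(x_n)\to\infty$. The polygon through the $x_n$ violates (C). In the second case, apply the semialgebraic curve selection lemma at infinity. □

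In general, (C) cannot be replaced by boundedness.

**Example 1.** In $\mathbb R^3$, let $T$ be symmetric with $Q(x)=x_1x_3-x_2^2$, and let $e(x)=x_3$. Let $K$ be the closed convex cone generated by

$$v_n=\big(1,\ t_n,\ (1+1/n)t_n^2\big),\qquad t_n=4^{-n},\quad n\ge1.$$

Each point of $K\cap\{x_1=1\}$ is a countable convex combination of the $v_n$, with weights $a_n$, and of $(1,0,0)$. Jensen's inequality gives $Q\ge\sum a_nt_n^2/n$ at that point. So $Q\ge0$ on $K$, and $Q>0$ where $x_2>0$.

Let $t=t_m$ with $m\ge2$. Since $(t_n-t)(t_n-4t)\ge0$ for all $n$, we have $x_3\ge5tx_2-4t^2x_1$ on $K$. On the plane $x_2=2tx_1$, this gives $Q(x)\ge x_1x_3/3$. Points of $W$ on that plane therefore have $x_1<3$.

Along a path to infinity in $W$, we have $x_1\to\infty$. The positive ratio $x_2/x_1$ eventually avoids all the values $2t_m$, so it is bounded away from $0$. Compactness then gives $Q(x)\ge cx_1^2$ with $c>0$, contradicting $Q(x)<x_3\le x_1$. Thus (C) holds, and $(K,F)$ is universally solvable. However, $nv_n\in W$ for all $n$, so $W$ is unbounded.

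Theorems 2, 4, and 6 of [7] do not cover this example, even for $\Phi=0$. For $m\ne n$, we have $Q(v_n,v_m)\ge(t_n-t_m)^2/2\ge e(v_m)/8$. It follows that $rv_n$ solves the problem for $F+\varepsilon I$, $\varepsilon\ge0$, whenever

$$r=\frac{e(v_n)}{Q(v_n)+\varepsilon\|v_n\|^2}\ge8.$$

At $\varepsilon=0$ we have $r=n+1$. So the solution set is unbounded, which excludes the coercivity and strong copositivity hypotheses. For every sequence $\varepsilon_j\downarrow0$, there are regularized solutions whose norms tend to infinity, so the recession set in Theorem 6 is nonempty.

**Remark 1.** Subspaces must be excluded from Theorem 2. Let $K=\mathbb R^2$, let $\Phi$ be admissible, and choose a subgradient $a_x$ of $\Phi(x,\cdot)$ at $x$. Since $\Phi(x,\lambda x)=0$ for $\lambda>0$, we have $a_x(x)=0$ and $a_x\le\Phi(x,\cdot)$. Hence $a_x(y)+a_y(x)\le0$.

If $\sum t_ix_i=0$ with $t_i>0$, then $\sum t_ia_{x_i}\le0$ everywhere, so this sum vanishes. Thus $x\mapsto a_x$ is linear and skew. For $F(x)=(x_1-1,0)$, the equation $F(x)+a_x=0$ is solvable for every skew linear map. So $(K,F)$ is universally solvable, although $W=(0,1)\times\mathbb R$.

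**Remark 2.** Theorem 7 of [7] would give a criterion on $F$ alone that conflicts with Theorem 2. It is not correct as stated, because its recession inequality omits $\Phi$. On $K=\mathbb R^2_+$, take

$$F(x)=(x_2-1,\ 3-x_1),\qquad\Phi(x,y)=x_1y_2-x_2y_1.$$

For $z_0=(0,2)$, the recession function of [7] is $f^F_{\infty,z_0}(w)=-w_1-3w_2$. All hypotheses of that theorem hold with $D=K\setminus\{0\}$. But $\langle y,F(x)\rangle+\Phi(x,y)=-y_1+3y_2$, so (1) has no solution.

## 5. Discussion

For bounded affine maps on cones other than subspaces, with $q\notin K^*$, Theorem 2 gives the weakest possible assumption on $K$ and $F$ that guarantees a solution for the whole class of bifunctions in [7]. For monotone operators and for semialgebraic cones, condition (C) reduces to the coercivity-type requirement that $W$ be bounded. In general it does not, as Example 1 shows.

The theorem does not decide solvability for one prescribed $\Phi$, where weaker conditions involving $\Phi$ may suffice. The proofs use the quadratic form of $T$ throughout, and we make no claim for nonlinear or multivalued $F$.
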